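# On the exactness of the area bound for the random two-dimensional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxation of the two-dimensional Knapsack Problem (2KP) that only limits the total area of the selected rectangles. We consider $n$ random rectangles with integer sides up to $K$, whose profits are their areas times random factors. The knapsack holds a constant fraction of the total area and has sides at least $CK\log n$, for a large constant $C$. We prove a phase transition and locate it up to a logarithmic factor. If $C\le K\le n/(C\log n)$, then with high probability the relaxation is exact and 2KP is solved in polynomial time. If $K\ge Cn$, then with high probability it is not exact, and the best enumeration scheme based on it makes $\exp(n^{1/2+o(1)})$ feasibility tests. The first result rests on a packing theorem: in that range of $K$, any $n$ rectangles, a constant fraction of which are random, fit into every knapsack of sufficient area with sides at least $CK\log n$, even if no space is left over.

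*Keywords:* Two-dimensional Knapsack; Upper bound; Perfect packing; Probabilistic analysis; Phase transition

## 1. Introduction

In the *two-dimensional Knapsack Problem* (2KP) we are given a $W\times H$ rectangle, the *knapsack*, and a set $N=\{1,\dots,n\}$ of rectangular *items*. Item $j$ has width $w_j$, height $h_j$ and profit $p_j$. A set of items is *feasible* if its members can be translated into the knapsack with disjoint interiors, and we seek the largest profit $OPT$ of a feasible set. All sides are positive integers, and those of the items are at most $K$. We write $a(S)$ and $p(S)$ for the total area and profit of a set $S$. Ignoring the shapes gives a one-dimensional Knapsack Problem (KP), whose value is the *area bound*

$$U_{\rm KP}:=\max\{p(S): S\subseteq N,\ a(S)\le WH\}.\tag{1}$$

Caprara and Monaci [4] deduced from a theorem of Steinberg [19] that $U_{\rm KP}\le 3\,OPT$, and showed that the factor 3 is tight. On their test instances, however, the average ratio was 1.07. This closeness motivates their exact algorithms, which enumerate solutions of KP and test them for feasibility according to one of four policies. The tests usually dominate the running time. For stronger bounds and other exact methods see [5,9] and the survey [13], and for approximation algorithms see [11,14].

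In this paper we ask how close the area bound typically is, and how many feasibility tests are needed. In one dimension, questions of this kind are well understood. Lueker [16] bounded the gap between a random KP and its continuous relaxation, and Beier and Vöcking [2] solved random KP in expected polynomial time. Borgs et al. [3] found the threshold for perfect partitions of random integers, and Coffman et al. [6] proved perfect packing theorems for bin packing.

In two dimensions, the classical analyses [8,15] treat bins or strips about as wide as the items, where the waste is of order at least $\sqrt n$ item areas. For a large square knapsack, shelf algorithms [7] guarantee a waste of $O(\sqrt n)$ item areas. We know of no earlier result showing that random rectangles of mostly distinct sizes can be packed with no waste at all.

Fix $\beta\in(0,1/2)$. In a *random instance*, all widths and heights are uniform on $\{K_0,\dots,K\}$, where $1\le K_0\le K/2$. In the spirit of the usual benchmark generators (see e.g. [1]), we set $p_j=r_jw_jh_j$ with $r_j$ uniform on $[1,3]$. All these variables are independent. The integers $K_0,K,W,H$ may depend on $n$, subject to

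$$\beta\le \frac{WH}{\mathbb E\,a(N)}\le 1-\beta,\qquad W,H\ge CK\log n,\qquad K\ge C,\tag{2}$$

where $C=C(\beta)$ is a sufficiently large constant. Throughout, $n$ is large, and *with high probability* (w.h.p.) means with probability tending to 1 as $n\to\infty$.

In Section 2, we show that for $K\le n/(C\log n)$ and $W,H\ge CK\log n$, area is w.h.p. the only obstruction to packing, provided that a constant fraction of the items is random. No small items are needed, and for $K\gg\sqrt n$ almost all the random items have different sizes. In Section 3, we show that this fails for $K\ge Cn$. In Sections 4 and 5, we deduce that a random instance w.h.p. behaves as follows.

* If $K\le n/(C\log n)$, then $OPT=U_{\rm KP}$. One feasibility test suffices, and an optimal packing is found in polynomial time.
* If $K\ge Cn$, then $U_{\rm KP}-OPT$ lies between $K^2/(C\log n)$ and $CK^2\log n$. Every enumeration scheme based on (1) makes $\exp(\Omega(\sqrt{n/\log n}))$ tests, and one of the policies of [4] makes $\exp(O(\sqrt n\log^2n))$.

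Some of our tools are borrowed. Intervals of subset sums are central to the work on dense subset-sum problems [10], and the integral in Lemma 3 is the one used in [3]. Our use of a random reserve of items resembles the absorbing method [18]. Section 3 builds on the envelopes and corner points of Martello et al. [17].

## 2. Packing without waste

### 2.1. Adjusters and ribbons

A *$(D,\ell)$-adjuster* is a multiset of positive integers, of total at most $\ell/2$, whose subset sums include $D$ consecutive integers.

**Lemma 1.** *Let a multiset of integers from $\{1,\dots,D\}$ contain $k-1$ disjoint $(D,\ell)$-adjusters. If its total is $x_1+\dots+x_k$, with integers $x_i\ge\ell$, then it can be partitioned into parts of totals $x_1,\dots,x_k$.*

**Proof.** Let $A_1,\dots,A_{k-1}$ be the adjusters, and call the other elements free. We form parts $1,\dots,k-1$ in turn.

Part $i$ starts with the unused elements of $A_{i-1}$ (none if $i=1$), so it falls short of $x_i$ by at least $\ell/2$. Let $y,\dots,y+D-1$ be subset sums of $A_i$, and note that $y\le\ell/2$. Add free elements while the shortfall is at least $y+D$. The free elements cannot run out, since the unassigned elements have total at least $(k-i)\ell$, whereas $A_i,\dots,A_{k-1}$ have total at most $(k-i)\ell/2$.

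The shortfall ends in $\{y,\dots,y+D-1\}$, and a subset of $A_i$ completes the part. Part $k$ takes all remaining elements. □

An *$\ell$-ribbon* of width $w$ is a set of items of width $w$ whose heights can be partitioned into $(K,\ell)$-adjusters. Its *length* $T$ is its total height, so it contains at least $2T/\ell$ adjusters. By Lemma 1, it can be treated as a $w\times T$ rectangle that may be cut crosswise into *pieces* of arbitrary integer lengths, as long as each length is at least $\ell$.

### 2.2. A deterministic condition

**Lemma 2.** *For every $\alpha\in(0,1]$ there is a constant $C$ with the following property. Let $J\subseteq\{1,\dots,K\}$ be an interval with $|J|\ge\max\{2,\alpha K\}$, let $\ell\ge K\log_2K$ be an integer, and let $n,W,H\ge C\ell$. Let $S$ be a set of at most $n$ items that contains, for each $w\in J$, an $\ell$-ribbon of width $w$ and length at least $\alpha n$. If $a(S)=MWH$ for an integer $M$, then $S$ can be packed into $M$ knapsacks of size $W\times H$. Given the adjusters, this takes time polynomial in $n$.*

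**Proof.** Write $J=\{b,\dots,b'\}$ and put

$$k:=\lceil 4/\alpha\rceil,\quad u:=2kK\le 10K/\alpha,\quad t:=\lceil 20000/\alpha^4\rceil,\quad L:=t\ell,\quad \Lambda:=\alpha n .$$

Choose $H_0\equiv H \pmod L$ with $L\le H_0<2L$. Divide each knapsack into one *special row* of height $H_0$ and *ordinary rows* of height $L$. A *bar* is a rectangle of height $L$. We shall fill the special rows, assemble all remaining items into bars without holes, and distribute the bars among the ordinary rows.

*Step 1: the items outside the ribbons.* For each width, stack these items into columns, starting a new column whenever the height would exceed $L-2\ell$. Call a column *long* if its height exceeds $L-2\ell-K$. At most $K$ columns are not long. The long ones have at most $K$ different heights, all at least $L-3\ell\ge L/2$, so there are at most $2nK/L$ of them.

Place long columns of equal height side by side in *blocks* of $t$ columns, with at most one smaller block for each height. Every other column is a block by itself. This gives at most $2nK/(tL)+2K$ blocks.

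Put each block, of size $U\times V$ say, at position $[u,u+U]\times[\ell,\ell+V]$ in its own bar $[0,U+2u]\times[0,L]$. The rest of this bar, its *frame*, consists of the four rectangles

$$[0,u+U]\times[0,\ell],\qquad [u+U,2u+U]\times[0,\ell+V],$$
$$[u,2u+U]\times[\ell+V,L],\qquad [0,u]\times[\ell,L].$$

For both kinds of blocks we have $U(L-V)\le 3KL$. So a frame has area at most $(2u+3K)L\le 23KL/\alpha$. For large $C$, the frames and special rows therefore have total area at most

$$\frac{46K^2}{\alpha}\Big(\frac nt+L\Big)+\frac{2nK^2L}{H}\ \le\ \frac{\alpha^3nK^2}{100}\ \le\ \frac{|J|^2\Lambda}{100}.\tag{3}$$

*Step 2: filling the frames and special rows.* Each rectangle to be filled has width at least $u$ and height between $\ell$ and $2L$.

Let $Z=\{z_0,\dots,z_1\}$ be the set of integers within distance $|J|/2$ of $b+b'$. Then $|J|/2\le z_0\le2K$ and $z_1-z_0\ge\alpha K/2$. Hence consecutive intervals $[iz_0,iz_1]$ meet for $i\ge k$, and every integer that is at least $u$ is a sum of elements of $Z$. We may thus cut our rectangles into vertical slices with widths in $Z$.

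Call a ribbon *fresh* if a length of at most $\Lambda/4$ has been taken from it. Fill the slices one at a time, each with two adjacent pieces from fresh ribbons.

This is always possible. A slice of area $A$ consumes a length of at most $4A/|J|$. By (3), at most $0.16|J|$ ribbons ever cease to be fresh. Each $z\in Z$ equals $w+w'$ for at least $|J|/2$ ordered pairs $(w,w')\in J^2$, and at most $0.32|J|$ of these pairs involve a ribbon that is not fresh.

In this step each ribbon loses a length of at most $\Lambda/4+4L$.

*Step 3: making all lengths divisible by $L$.* Let $T_w$ denote the current unused length of the ribbon of width $w$. The special rows are full, and everything else used so far forms complete bars. Since $a(S)=MWH$, we have

$$\sum_{w\in J}wT_w\equiv0\pmod L.\tag{4}$$

Making further bars preserves (4).

Let $P$ and $P'$ be two lists of widths from $J$ with the same sum, and let $\ell\le x\le L-\ell$. We obtain a bar from a lower layer of pieces of length $x$ with the widths in $P$, and an upper layer of pieces of length $L-x$ with the widths in $P'$. Modulo $L$, this subtracts $x(\chi_P-\chi_{P'})$ from the vector $(T_w)$, where $\chi$ denotes the vector of multiplicities. Every residue is a sum of two admissible values of $x$. So with two such bars we can subtract any multiple of $\chi_P-\chi_{P'}$.

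First let $P$ consist of $k+1$ copies of $b$, and $P'$ of $k$ widths from $J$ with the same sum. Such a list exists because $k(b'-b)\ge b$. As $P$ has one more entry than $P'$, we can arrange that

$$\sum_{w\in J}T_w\equiv0\pmod L.\tag{5}$$

Next, for $w=b',b'-1,\dots,b+2$, use $P=(w,w-2)$ and $P'=(w-1,w-1)$ to make $T_w\equiv0$. This preserves (5) and does not affect larger widths. At the end, (4) and (5) read $bT_b+(b+1)T_{b+1}\equiv0$ and $T_b+T_{b+1}\equiv0$. Hence $T_b\equiv T_{b+1}\equiv 0$ as well.

In this step each ribbon loses a length of at most $(4k+10)L$. For large $C$ it therefore retains a length of at least $\Lambda/2$. Cut what remains of it into *plain* bars of size $w\times L$. There are at least $\Lambda/(2L)$ plain bars of each width $w\in J$.

*Step 4: filling the ordinary rows.* Let $\nu\le nK^2/(WL)$ be the number of ordinary rows. The bars have total width $\nu W$, and each has width at most $D:=tK+2u$. By Lemma 1, it suffices to find $\nu$ disjoint $(D,W)$-adjusters among the widths of the plain bars.

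Let $e$ be the integer with $2^e\le|J|/2<2^{e+1}$. For each $i=0,\dots,e-1$, take a pair of plain bars whose widths differ by $2^i$. Take also $\lceil D/2^e\rceil$ pairs whose widths differ by $2^e$. The sums obtained by choosing one bar from each pair include $D$ consecutive integers. The number of pairs is $\kappa=O(\log K)$, so $K\kappa=O(\ell)$. For large $C$, the total width is at most $2K\kappa\le W/2$, and we have an adjuster.

We choose all the pairs greedily. For each required difference, $J$ contains at least $|J|/2$ pairs of widths. So a pair is available unless at least $|J|/4$ widths are exhausted, which requires taking at least $|J|\Lambda/(8L)\ge\alpha^2nK/(8L)$ bars. We take only $2\kappa\nu\le 2\kappa nK^2/(WL)$ bars, which is fewer for large $C$.

Every ribbon has now been cut entirely into pieces of length at least $\ell$, and Lemma 1 turns the pieces into stacks of items. All steps are greedy, except for subset-sum computations on numbers polynomial in $n$. □

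### 2.3. Random items

**Lemma 3.** *For every $\alpha\in(0,1]$ there is a constant $C\ge1$ with the following property. Let $K\le n$ and $s=\lceil C\log n\rceil$, and let $I\subseteq\{1,\dots,K\}$ be an interval with $|I|\ge\max\{2,\alpha K\}$. With probability at least $1-n^{-2}$, the subset sums of $s$ independent uniform elements of $I$ include $K$ consecutive integers.*

**Proof.** Let $h_1,\dots,h_s$ be the elements and $\Sigma$ their total. The fraction of subsets whose sum is a given integer $x$ equals

$$\int_{-1/2}^{1/2}\cos(\pi\theta(2x-\Sigma))\prod_{i=1}^s\cos(\pi\theta h_i)\,d\theta.\tag{6}$$

At least $K$ consecutive integers $x$ satisfy $|2x-\Sigma|\le K$. For these, all factors are nonnegative when $|\theta|\le1/(2K)$, and their product is at least $1/2$ when $|\theta|\le1/(4sK)$. So the range $|\theta|\le1/(2K)$ contributes at least $1/(4sK)$.

Now let $1/(2K)\le|\theta|\le1/2$. Let $h,h'$ be independent and uniform on $I$, and put $\varphi:=|\mathbb E e^{2\pi i\theta h}|$. If $|\theta|\ge3/(4|I|)$, summing the geometric series gives $\varphi\le1/(2|I||\theta|)\le2/3$. Otherwise, since $\sin y\ge y/4$ on $[0,3\pi/4]$,

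$$1-\varphi^2=2\,\mathbb E\sin^2(\pi\theta(h-h'))\ge 2\Big(\frac{\pi\theta}{4}\Big)^2\,\frac{|I|^2-1}{6}\ge\frac{\alpha^2}{30}.$$

In both cases $\mathbb E|\cos(\pi\theta h)|\le\sqrt{(1+\varphi)/2}\le\eta$, for some $\eta=\eta(\alpha)<1$.

The integral of $\prod_i|\cos(\pi\theta h_i)|$ over this second range thus has expectation at most $\eta^s$. By Markov's inequality it is smaller than $1/(4sK)$, except with probability $4sK\eta^s\le n^{-2}$. When it is smaller, (6) is positive for all the integers $x$ above. □

An *$\alpha$-reserve* is a set of $\lceil\alpha n\rceil$ items whose sizes are independent and uniform on $J\times I$, where $I,J\subseteq\{1,\dots,K\}$ are intervals with at least $\max\{2,\alpha K\}$ elements each.

**Proposition 1.** *For every $\alpha\in(0,1]$ there is a constant $C$ such that, if $K\le n/(C\log n)$, an $\alpha$-reserve $R$ w.h.p. has the following property. Every set $S\supseteq R$ of at most $n$ items with sides at most $K$ can be packed into $M$ knapsacks of size $W\times H$ whenever*

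$$W,H\ge CK\log n\quad\text{and}\quad a(S)\le MWH.$$

*Given $R$, the packing is found in polynomial time.*

**Proof.** Let $s$ be as in Lemma 3, and put $\ell:=4sK$. For $w\in J$, the expected number of items of $R$ with width $w$ and height at least $\alpha K/2$ is at least $\alpha n/(2K)\ge(\alpha C/2)\log n$. By Chernoff's bound, w.h.p. all these numbers are at least $\alpha n/(4K)\ge s$.

Split the items of $R$ of each width, in index order, into batches of between $s$ and $2s$ items. The batches depend only on the widths. By Lemma 3 and a union bound, w.h.p. the heights in every batch form a $(K,\ell)$-adjuster. Thus $R$ consists of one $\ell$-ribbon for each $w\in J$, of length at least $\alpha^2n/8$.

Given $S$, decrease $M$, $W$ and $H$ as long as the hypotheses remain true. Then either $MWH<2a(S)$, or $M=1$ and $W=H=\lceil CK\log n\rceil$. In both cases the surplus area is at most $nK^2$. Write it as $q_1K^2+q_2K+q_3$ with $0\le q_2,q_3<K$. Add $q_1$ dummy items of size $K\times K$, one of size $K\times q_2$ and one of size $1\times q_3$, omitting empty ones. Lemma 2 now applies, with $3n$ and $\alpha^2/24$ in place of $n$ and $\alpha$. □

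The items of $S\setminus R$ and the knapsack may be chosen by an adversary who knows $R$. Under the hypotheses of Proposition 1, the continuous lower bound $\lceil a(S)/(WH)\rceil$ for two-dimensional bin packing is therefore exact as well.

For larger $K$, rounding limits the waste to $O(\log n)$ item areas.

**Proposition 2.** *For every $\alpha\in(0,1]$ there is a constant $C$ such that, for any $K$, an $\alpha$-reserve $R$ w.h.p. has the following property. Every set $S\supseteq R$ of at most $n$ items with sides at most $K$ is feasible whenever $W,H\ge CK\log n$ and $a(S)\le WH-CK^2\log n$.*

**Proof.** Let $C_1$ be a constant for which Proposition 1 holds with both $\alpha$ and $\alpha/2$. We may assume $K>n/(C_1\log n)$. Put $g:=\lceil2C_1K\log n/n\rceil$, so that $g=O(K\log n/n)$. Replace each item side $x$ by $\lceil x/g\rceil$, and each knapsack side $x$ by $\lfloor x/g\rfloor$. A packing of the new instance, scaled by $g$, yields one of the original instance.

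The new item sides are at most $K':=\lceil K/g\rceil\le n/(C_1\log n)$, and the new knapsack sides are at least $C_1K'\log n$. Let $J'$ be the set of integers whose whole preimage under $x\mapsto\lceil x/g\rceil$ lies in $J$, and define $I'$ likewise. Both intervals have at least $\alpha K/g-2\ge\alpha K'/2$ elements. An item of $R$ is mapped into $J'\times I'$ with probability $1-o(1)$, and is then uniform on that set. So w.h.p. the image of $R$ contains an $(\alpha/2)$-reserve.

It remains to compare areas, which we do in the original units. Rounding adds at most $3ngK$ to the items. If $WH\ge16nK^2$, the rounded knapsack has area at least $4nK^2$, which suffices. Otherwise $W+H\le32nK$, and the knapsack loses an area of at most $32ngK$. As $35ngK=O(K^2\log n)$, Proposition 1 applies. □

## 3. A lower bound on the waste

The *waste* of a packing is the area of the knapsack that it leaves uncovered. We show that few lists of sizes admit a packing with small waste.

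**Lemma 4.** *Fix $m,K,W$, and let $\omega>0$ and $\lambda\ge1/K^2$. There is a family $\mathcal F$ of sequences of $m$ item sizes with*

$$|\mathcal F|\le 64^m e^{\lambda\omega}\Big(4K+\frac{4(1+\log(\lambda K^2))}{\lambda}\Big)^m$$

*and the following property. If $m$ items can be packed with waste at most $\omega$ into a knapsack of width $W$ and some height, then their sizes, in some order, form a member of $\mathcal F$.*

**Proof.** Let $(x_j,y_j)$ and $(X_j,Y_j)$ be the lower left and upper right corners of item $j$, with the origin at the lower left corner of the knapsack.

*Step 1: a normal form.* The items of a packing can be numbered so that

$$x_j\ge X_i\quad\text{or}\quad y_j\ge Y_i\qquad\text{for all } i<j.\tag{7}$$

This is known (cf. [12,17]), and we recall the argument. Let $j$ be the rightmost of the items that have no item vertically above them. Any other item $i$ with $X_i>x_j$ and $Y_i>y_j$ would lie entirely to the right of $j$. The highest such item would have nothing above it, a contradiction. So $j$ may be numbered last, and we continue by induction.

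Condition (7) itself prevents overlaps. Among all placements in the knapsack that satisfy (7) for some numbering, choose one that minimizes $\sum_j(x_j+y_j)$. For this placement, choose a numbering satisfying (7) with $(x_1,\dots,x_m)$ lexicographically least. Then

$$X_{j+1}>x_j,\tag{8}$$

since otherwise we could exchange the numbers $j$ and $j+1$.

Insert the items in this order. Call an inserted item $i$ *exposed* if no other inserted item $k$ has $X_k\ge X_i$ and $Y_k\ge Y_i$. List the exposed items by increasing $X$, and hence by decreasing $Y$.

Just before step $j$, let the list be $e_1,e_2,\dots$, and let $c=c_j$ of its members have $X\le x_j$. Then

$$(x_j,y_j)=(X_{e_c},Y_{e_{c+1}}),\tag{9}$$

where a coordinate of a nonexistent member is read as 0. Indeed, by (7) the left side is at least the right side in both coordinates. Moving item $j$ to this point preserves (7), so minimality gives equality.

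At step $j$, the last $l_j$ of the first $c_j$ members leave the list, and so do the first $l'_j$ of the other members, for some $l_j,l'_j\ge0$. Item $j$ takes their place. We call the sequence of triples $(c_j,l_j,l'_j)$ the *type* of the packing. It determines the list at every step.

*Step 2: counting types.* Clearly $\sum_j(l_j+l'_j)\le m$ and $c_1=0$. After step $j$, the first $c_j-l_j$ members of the list have $X\le x_j$. By (8), they are among the $c_{j+1}+l'_{j+1}$ members with $X\le X_{j+1}$. So the integers

$$d_{j+1}:=c_{j+1}+l'_{j+1}-c_j+l_j$$

are nonnegative, and their sum is at most $c_m+m\le2m$. With $d_1:=0$, the type is determined by the $3m$ nonnegative integers $d_j,l_j,l'_j$, whose total is at most $3m$. Hence there are at most $\binom{6m}{3m}\le64^m$ types.

*Step 3: one empty rectangle for each item.* We assign a possibly degenerate rectangle $Q_i$ to each item $i$. Neighbours refer to the list just before $i$ leaves it, or to the final list if it never does.

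* If $i$ is one of the $l'_j$ items that leave at step $j$, and $k$ is its successor, put $Q_i:=[X_i,X_j]\times[Y_k,Y_i]$.
* If $i$ never leaves, use the same formula with $j=m+1$ and $X_{m+1}:=W$.
* If $i$ is one of the $l_j$ items that leave at step $j$, and $k$ is its predecessor, put $Q_i:=[X_k,X_i]\times[Y_i,Y_j]$.

Let $E_j:=\bigcup_{i\le j}[0,X_i]\times[0,Y_i]$, and let $E_{m+1}$ be the knapsack. The interiors of item $j$ and of the rectangles assigned at step $j$ lie in $E_j\setminus E_{j-1}$.

Within one step, the rectangles of the first kind occupy disjoint horizontal bands below $y_j$ and to the right of $x_j$. Those of the third kind occupy disjoint vertical bands to the left of $x_j$. Those of the second kind also occupy disjoint horizontal bands. So the $Q_i$ overlap neither each other nor any item. If $Q_i$ has size $u_i\times v_i$, then

$$\sum_i u_iv_i\le\omega.\tag{10}$$

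By (9), all $u_i$ and $v_i$ are integers.

In each case $X_i=X'\pm u_i$, where $X'$ is $0$, or $W$, or the right coordinate of an item whose top is strictly higher than $Y_i$. The sign and the identity of $X'$ are determined by the type. These references cannot form a cycle. So, for a given type, $(X_i)$ is a fixed affine function of $(u_i)$. By (9), so is the vector of widths.

Likewise $Y_i=Y'\pm v_i$, where $Y'$ is $0$ or the top coordinate of an item that reaches strictly further right than $X_i$. So the vector of heights is a fixed affine function of $(v_i)$.

*Step 4: counting sizes.* Fix the type and the values $\bar u_i:=\min\{u_i,K\}$ and $\bar v_i:=\min\{v_i,K\}$. Put $\mu(K):=K$, and $\mu(u):=1$ for $0\le u<K$. An affine space of dimension $d$ contains at most $K^d$ points of $\{1,\dots,K\}^m$. Only the $u_i$ and $v_i$ that are at least $K$ remain unspecified. Hence at most $\prod_i\mu(\bar u_i)\mu(\bar v_i)$ sequences of sizes are possible.

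By (10), each type therefore accounts for at most $e^{\lambda\omega}\Phi^m$ sequences, where

$$\Phi:=\sum_{u,v=0}^K\mu(u)\mu(v)e^{-\lambda uv}.$$

The terms with $uv=0$ contribute at most $4K$. For a nonnegative decreasing function $f$ we have $\sum_{u=1}^K\mu(u)f(u)\le2\sum_{u=1}^Kf(u)$. So the other terms contribute at most

$$4\sum_{u,v=1}^Ke^{-\lambda uv}\le4\int_0^K\min\Big\{K,\frac1{\lambda u}\Big\}\,du=\frac{4(1+\log(\lambda K^2))}{\lambda}.\qquad\square$$

**Proposition 3.** *For every $\gamma\in(0,1]$ there are constants $C,c>0$ with the following property. Let $K\ge Cn$ and let $W$ be given. Let $n$ items have independent sizes, no size having probability greater than $4/K^2$. Then w.h.p. every packing of at least $\gamma n$ of them into a knapsack of width $W$, of any height, has waste greater than $cK^2/\log n$.*

**Proof.** Apply Lemma 4 with $\omega:=cK^2/\log n$ and $\lambda:=n/\omega$. For large $n$, the bracket in its statement is at most $(4/C+5c)K^2/n$. The probability that some $m$ distinct items, in some order, form a member of $\mathcal F$ is at most

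$$n^m(4/K^2)^m|\mathcal F|\le e^n\big(256(4/C+5c)\big)^m.$$

Choose $C$ and $c$ so that $256(4/C+5c)\le e^{-2/\gamma}$. The sum over $\gamma n\le m\le n$ is then at most $ne^{-n}$. □

For example, let $W=K\lceil\sqrt n\rceil$ and $H=\lceil a(N)/W\rceil$. Then $0\le WH-a(N)<W<cK^2/\log n$, so w.h.p. $N$ satisfies the area condition but is infeasible. Thus the range of $K$ in Proposition 1 is best possible up to a factor $O(\log n)$.

## 4. The area bound on random instances

Consider a random instance satisfying (2). In Lemma 5 and in the remaining proofs, areas and profits are measured in units of $K^2$. Item $j$ then has area $a_j\le1$, and the knapsack has area $B\ge\beta n/4$. A *KP solution* is a set $S$ with $a(S)\le B$.

Sort the items by decreasing $r_j$. Let $G$ be the longest prefix with $a(G)\le B$, and let $\rho$ be the factor $r_j$ of the next item. By Hoeffding's inequality and (2), w.h.p. this item exists and $1+3\beta/2\le\rho\le3-3\beta/2$. The continuous relaxation of (1) has value $U_{\rm CKP}=p(G)+\rho(B-a(G))$. As is usual for random KP (cf. [16]), we use the identity

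$$\operatorname{loss}(S):=U_{\rm CKP}-p(S)=\rho\,(B-a(S))+d(S),\qquad d(S):=\sum_{j\in S\triangle G}|r_j-\rho|\,a_j.\tag{11}$$

Let $R$ be the set of items with $r_j\ge3-\beta$ and $w_j,h_j\ge K/2$. An item belongs to $R$ with probability at least $\beta/8$. Given which items belong to $R$, their sizes are independent and uniform on $\{\lceil K/2\rceil,\dots,K\}^2$. So w.h.p. $R$ has at least $\lceil\beta n/10\rceil$ items, and those of smallest original index form a $(\beta/10)$-reserve. Propositions 1 and 2 thus apply to all item sets containing $R$.

Put $\varepsilon:=n^{-1/3}+4/K$. By (2), we may assume that $100\varepsilon<\beta/8$.

**Lemma 5.** *W.h.p. the following hold.*

(i) *Every KP solution with loss less than $\beta/8$ contains $R$.*

(ii) *Let $0\le B-a(S)\le1$, and let $|r_j-\rho|<\varepsilon$ for all $j\in S\triangle G$. Then there is a KP solution with loss at most $d(S)+100\varepsilon$ that agrees with $S$ on all items with $|r_j-\rho|<\varepsilon$.*

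**Proof.** An omitted item of $R$ contributes at least $(\beta/2)\cdot(1/4)$ to (11). This proves (i).

Consider a square of side $\varepsilon/2$ inside $[1,3]\times[1/2,3/4]$. We have $w_j\ge3K/4$ with probability at least $1/4$. Given such a width, the heights that put $a_j$ in the required range form a subinterval of $[K/2,K]$ of length at least $\varepsilon K/2\ge2$. Hence $(r_j,a_j)$ lies in the square with probability at least $\varepsilon^2/64$. By Chernoff's bound over a grid of $O(n^{2/3})$ such squares, w.h.p. every square of side $\varepsilon$ in this region contains at least ten items.

Let $z:=B-a(S)$. Remove from $S$ ten items with

$$(r_j,a_j)\in[\rho+\varepsilon,\rho+2\varepsilon]\times[0.6,\,0.6+\varepsilon],$$

and add ten items with

$$(r_j,a_j)\in[\rho-2\varepsilon,\rho-\varepsilon]\times[0.6+z/10-\varepsilon,\,0.6+z/10].$$

This is possible because $S$ agrees with $G$ on such items. The unused capacity is now between $0$ and $20\varepsilon$, and $d$ has grown by at most $40\varepsilon$. Since $\rho\le3$, (11) gives (ii). □

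Taking $S=G$ shows that an optimal KP solution has loss at most $100\varepsilon$, and hence contains $R$. This leads to the algorithm in Fig. 1.

```
Algorithm AREA:
(1) Find an optimal KP solution S by dynamic programming.
(2) Split the reserve into batches of equal width, and shrink the
    knapsack and add dummy items, as in the proof of Proposition 1.
(3) Pack S and the dummy items as in the proof of Lemma 2.
(4) Return the packing of S, or report failure if some step fails.
```

Fig. 1. The exact algorithm for random instances.

**Proposition 4.** *For a random instance satisfying (2) with $K\le n/(C\log n)$, w.h.p. $OPT=U_{\rm KP}$, and Algorithm AREA returns an optimal packing after a polynomial number of arithmetic operations.*

**Proof.** The first step takes $O(nWH)=O(n^4)$ operations. W.h.p. its solution contains $R$, so Proposition 1 packs it in polynomial time. A feasible set of profit $U_{\rm KP}$ is optimal. □

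**Proposition 5.** *For a random instance satisfying (2), w.h.p. $U_{\rm KP}-OPT\le CK^2\log n$. If moreover $K\ge Cn$, then w.h.p. $U_{\rm KP}-OPT\ge K^2/(C\log n)$.*

**Proof.** Let $C_2$ be the constant of Proposition 2 for $\alpha=\beta/10$. Remove items of $G\setminus R$ from $G$ until the unused capacity is at least $C_2\log n$. There are enough of them, because the items with $3-3\beta/2<r_j<3-\beta$ w.h.p. have total area $\Omega(n)$. The resulting set is feasible by Proposition 2. Since all factors $r_j$ are at most 3,

$$U_{\rm CKP}-OPT\le3(C_2\log n+1).\tag{12}$$

This proves the first claim.

Now let $K\ge Cn$. Apply Proposition 3 with $\gamma=\beta/8$, and put $\Delta:=c/\log n$. A feasible set with at least $\gamma n$ items leaves an area of at least $\Delta$ unused. A smaller set leaves at least $B/2$ unused. By (11) and $\rho\ge1$,

$$U_{\rm CKP}-OPT\ge\Delta.\tag{13}$$

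On the other hand, $U_{\rm CKP}-U_{\rm KP}\le100\varepsilon=o(\Delta)$. □

## 5. Enumeration schemes

By an *enumeration scheme* based on (1) we mean an algorithm that tests item sets of its choice for feasibility, and does not stop until every KP solution of profit greater than $OPT$ contains a set that has failed a test. This covers any search that discards a candidate only because of its area, its profit or an infeasible subset. The four policies of [4] are of this kind, if every attempt to refute a set by a strip-packing bound counts as a test.

The policy called *check at the end of enumeration* in [4] tests the KP solutions by decreasing profit and stops at the first feasible one. Under the hypotheses of Proposition 4, it w.h.p. makes a single test. Above the threshold, it is optimal up to a polylogarithmic factor in the exponent.

**Proposition 6.** *For a random instance satisfying (2) with $K\ge Cn$, w.h.p. every enumeration scheme based on (1) makes $\exp(\Omega(\sqrt{n/\log n}))$ tests, and checking at the end of enumeration makes $\exp(O(\sqrt n\log^2n))$ tests.*

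**Proof.** *Lower bound.* With $\Delta$ as in (13), put $\tau:=\frac12\sqrt{\Delta/n}<\varepsilon$. An item has $a_j\ge1/2$ with probability at least $1/16$. By Chernoff's bound, there is an absolute constant $c_1\in(0,1]$ such that w.h.p. every open interval of length $\tau$ in $[1,3]$ contains the factors of at least $c_1\tau n$ such items. Put

$$t:=\lfloor c_1\tau n/4\rfloor=\Theta(\sqrt{n/\log n}),$$

and fix a set $T\subseteq G$ of $t$ items with $a_j\ge1/2$ and $\rho<r_j<\rho+\tau$.

For each $A\subseteq T$, the set $G\setminus A$ has unused capacity at most $t+1$. Add items with $\rho-\tau<r_j<\rho$ while the unused capacity exceeds 1. These items have total area at least $2t$, so they suffice. The resulting set has $d\le\tau(2t+1)\le\Delta/2$.

Lemma 5(ii) turns this set into a KP solution $S_A$ with loss less than $\Delta$ and with $S_A\cap T=T\setminus A$. By (13), $p(S_A)>OPT$. By Lemma 5(i), $S_A\supseteq R$.

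Suppose that $S_A$ and $S_{A'}$ contain a common infeasible set. Then $S_A\cap S_{A'}$ is infeasible and contains $R$. By Proposition 2, its area exceeds $B-C_2\log n$. Hence $a(S_A\triangle S_{A'})\le2C_2\log n$, and so $|A\triangle A'|\le4C_2\log n$.

A failed test therefore accounts for at most $(t+1)^{4C_2\log n}=\exp(O(\log^2n))$ of the $2^t$ sets $S_A$. The lower bound follows.

*Upper bound.* Every tested set $S$ has $p(S)\ge OPT$, so $d(S)=O(\log n)$ by (11) and (12). Put $\theta:=n^{-1/2}$, and call item $j$ *cheap* if $|r_j-\rho|a_j\le\theta$. A cheap item satisfies $|r_j-\rho'|a_j\le2\theta$, where $\rho'$ is the multiple of $\theta$ nearest to $\rho$.

For fixed $\rho'$, this event has probability at most $\mathbb E\min\{1,2\theta/a_j\}$. The latter is $O(\theta\log^2n)$, because $a_j$ stochastically dominates the product of two independent uniform variables on $[0,1]$. By Chernoff's bound over the $O(\sqrt n)$ values of $\rho'$, w.h.p. there are $O(\sqrt n\log^2n)$ cheap items.

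Besides cheap items, $S\triangle G$ contains at most $d(S)/\theta=O(\sqrt n\log n)$ items. This leaves $\exp(O(\sqrt n\log^2n))$ possibilities for $S$. □

## 6. Concluding remarks

On random instances with a large knapsack, the precision of the data decides whether the area bound is exact. Below the threshold, the geometry costs nothing. Above it, the geometry costs the profit of about one item, up to a logarithmic factor. This already forces superpolynomially many tests, whatever policy is used to schedule them.

We have not determined what happens for $n/(C\log n)<K<Cn$. The logarithm in Proposition 1 comes from building each adjuster out of items of a single width. We expect that perfect packings persist for $K$ up to a constant times $n$, but we have no proof. The bounds of Proposition 5 also leave a gap, of order $\log^2n$.

Finally, our results are asymptotic and the constants have not been optimized. The positive results assume that both sides of the knapsack exceed those of the items by a logarithmic factor. They do not cover instances in which only a few items fit, as in many of the benchmarks used in [4].

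## References

[1] J.E. Beasley, An exact two-dimensional non-guillotine cutting tree search procedure, Oper. Res. 33 (1985) 49–64.

[2] R. Beier, B. Vöcking, Random knapsack in expected polynomial time, J. Comput. System Sci. 69 (2004) 306–329.

[3] C. Borgs, J. Chayes, B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, Random Structures Algorithms 19 (2001) 247–288.

[4] A. Caprara, M. Monaci, On the two-dimensional Knapsack Problem, Oper. Res. Lett. 32 (2004) 5–14.

[5] A. Caprara, M. Monaci, Bidimensional packing by bilinear programming, Math. Programming 118 (2009) 75–108.

[6] E.G. Coffman Jr., C. Courcoubetis, M.R. Garey, D.S. Johnson, P.W. Shor, R.R. Weber, M. Yannakakis, Bin packing with discrete item sizes, Part I: perfect packing theorems and the average case behavior of optimal packings, SIAM J. Discrete Math. 13 (2000) 384–402.

[7] E.G. Coffman Jr., M.R. Garey, D.S. Johnson, R.E. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms, SIAM J. Comput. 9 (1980) 808–826.

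[8] E.G. Coffman Jr., P.W. Shor, Packings in two dimensions: asymptotic average-case analysis of algorithms, Algorithmica 9 (1993) 253–277.

[9] S.P. Fekete, J. Schepers, J.C. van der Veen, An exact algorithm for higher-dimensional orthogonal packing, Oper. Res. 55 (2007) 569–587.

[10] Z. Galil, O. Margalit, An almost linear-time algorithm for the dense subset-sum problem, SIAM J. Comput. 20 (1991) 1157–1189.

[11] W. Gálvez, F. Grandoni, S. Ingala, S. Heydrich, A. Khan, A. Wiese, Approximating geometric knapsack via L-packings, ACM Trans. Algorithms 17 (2021), Article 33.

[12] L.J. Guibas, F.F. Yao, On translating a set of rectangles, in: Proc. 12th ACM Symposium on Theory of Computing, 1980, pp. 154–160.

[13] M. Iori, V.L. de Lima, S. Martello, F.K. Miyazawa, M. Monaci, Exact solution techniques for two-dimensional cutting and packing, European J. Oper. Res. 289 (2021) 399–415.

[14] D. Kar, A. Khan, A. Wiese, Approximation schemes and structural barriers for the two-dimensional knapsack problem with rotations, arXiv:2603.23970, 2026.

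[15] R.M. Karp, M. Luby, A. Marchetti-Spaccamela, A probabilistic analysis of multidimensional bin packing problems, in: Proc. 16th ACM Symposium on Theory of Computing, 1984, pp. 289–298.

[16] G.S. Lueker, On the average difference between the solutions to linear and integer knapsack problems, in: Applied Probability–Computer Science: The Interface, Vol. 1, Birkhäuser, Boston, 1982, pp. 489–504.

[17] S. Martello, D. Pisinger, D. Vigo, The three-dimensional bin packing problem, Oper. Res. 48 (2000) 256–267.

[18] V. Rödl, A. Ruciński, E. Szemerédi, A Dirac-type theorem for 3-uniform hypergraphs, Combin. Probab. Comput. 15 (2006) 229–251.

[19] A. Steinberg, A strip-packing algorithm with absolute performance bound 2, SIAM J. Comput. 26 (1997) 401–409.
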